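# Exact Binary Sparse Signal Recovery under Randomized ETH: A Sharp Weak-RIP Threshold and a Separation from Partial Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask when a $K$-sparse signal whose nonzero entries equal 1 can be recovered in polynomial time from linear measurements. Our lower bounds assume the randomized exponential time hypothesis, concern worst-case matrices, and hold without noise. We prove two results. (1) Fix a rational $t>1$, and impose restricted isometry of order $tK$ only on sets containing the support (the weak RIP). Then the threshold for exact recovery is $\sqrt{1-1/t}$. A linear program succeeds below it, and no randomized polynomial-time algorithm succeeds at any larger constant, even if the solution is unique. (2) Under the standard RIP of order $tK$, with rational $t\ge2$, exact recovery is strictly harder than partial recovery. Below an explicit constant, equal to $(7+4\sqrt2)/17$ for $t=2$, a quadratic program finds $O(K)$ indices containing a constant fraction of the support. Exact recovery is already intractable at a strictly smaller constant. Both results come from a worst-case construction of a matrix that acts on sparse vectors almost as the projection onto one hidden binary eigenvector.

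**Mathematics subject classification:** 94A12, 68Q17, 90C25.

**Key words:** Binary sparse signal, Exact support recovery, Restricted isometry property, Computational threshold.

## 1. Introduction

Consider the linear model
$$y=Ax+w,\qquad \|w\|_2\le\epsilon,\tag{1.1}$$
where $A\in\mathbb R^{m\times n}$, and $x\in\{0,1\}^n$ has an unknown support $\Omega$ of known size $K$. Recovery guarantees are commonly stated through the inequalities
$$(1-\delta)\|v\|_2^2\le\|Av\|_2^2\le(1+\delta)\|v\|_2^2.\tag{1.2}$$
The restricted isometry constant $\delta_s$ is the least $\delta$ for which (1.2) holds for all $s$-sparse $v$ [7]. The weak constant $\delta_s^\Omega$ is the least $\delta$ for which it holds whenever $|\operatorname{supp}v\cup\Omega|\le s$. This is the weak RIP of Candès and Plan [6]. Clearly $\delta_s^\Omega\le\delta_s$.

Binary matching pursuit [21] and binary least squares (BLS) [20] exploit the values of the nonzero entries. For equal column norms, Wen [20] proved that BLS succeeds if $\delta_{K+1}<1/\sqrt{K+1}$. He observed that his coherence condition for normalized columns cannot be improved by any algorithm, and left the optimal RIP condition for BLS open.

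One can ask for an RIP condition that is optimal in the same strong sense. Throughout, let
$$s=\lceil tK\rceil,\qquad d=\sqrt{1-1/t},\qquad \delta^\circ=\frac{1+d}{3-d}.$$
For $t=1+1/K$, the number $d$ is the bound for BLS. Cai and Zhang [4] showed that $\ell_1$ minimization succeeds if $\delta_s<d$, and that this is sharp for that method when $t\ge4/3$. For $t\ge2$, however, any constant below 1 makes $x$ unique. An obstruction that applies to every efficient algorithm must therefore be computational.

We use the randomized exponential time hypothesis (rETH): for some $c>0$, no bounded-error randomized algorithm decides 3-SAT on $n_0$ variables in time $O(2^{cn_0})$. Our contributions are as follows.

- For every rational $t>1$, a linear program recovers $x$ if $\delta_s^\Omega<d$ and the noise is small (Theorem 2.1). Under rETH, no polynomial-time algorithm works with a larger constant (Theorem 4.1).
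- For every rational $t\ge2$, partial recovery takes polynomial time for every fixed bound $\delta_s\le\delta<\delta^\circ$ (Theorem 2.2). Under rETH, exact recovery is intractable for some such $\delta$ (Theorem 4.2).
- We encode a hard worst-case problem in a symmetric contraction with an exact binary eigenvector. On sparse vectors orthogonal to that eigenvector, its quadratic form is arbitrarily small (Proposition 3.1).

We do not determine the threshold for exact recovery under the standard RIP, and we do not quantify the gap in the second result.

Section 2 gives the sufficient conditions. Section 3 constructs the hidden eigenvector, and Section 4 derives the lower bounds. Section 5 lists open problems. The appendices prove three lemmas.

**Notation.** We write $1_X$ for an indicator vector, $\mathbf 1$ for the all-ones vector, $N[X,Y]$ for a submatrix, and $\|\cdot\|_F$ for the Frobenius norm. An unlabelled norm is Euclidean. A contraction is a matrix of operator norm at most 1. Inputs to algorithms are rational.

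## 2. Sufficient Conditions for Exact and Partial Recovery

In this section we analyze two ways of choosing a point from
$$\mathcal F=\{z\in[0,1]^n:\ \mathbf 1^\top z=K,\ \|y-Az\|\le\epsilon\}.$$
For $\epsilon=0$ they are a linear program and a convex quadratic program, so both take polynomial time. Put $\kappa=(1+d)/(1-d)$ and
$$\ell=s-K,\qquad \theta=\frac{\sqrt\ell}{\sqrt s+\sqrt\ell},\qquad \kappa_s=\frac{(\sqrt s+\sqrt\ell)^2}{K}.$$
Then $\kappa_s\ge\kappa$, and
$$\frac{\theta^2}{\ell}=\frac{(1-\theta)^2}{s}=\frac1{K\kappa_s},\qquad 1-2\theta=\frac1{\kappa_s}.\tag{2.1}$$

### 2.1. Exact recovery under the weak RIP

The next proof is the argument of [4], arranged so that every test vector uses the true support.

**Theorem 2.1.** *Let $\delta=\delta_s^\Omega<d$ and $\Delta=1-\delta-(1+\delta)/\kappa>0$. If $\epsilon<\Delta\min\{1,t-1\}/6$, then rounding any $z\in\mathcal F$ gives $x$.*

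*Proof.* Let $\mu=\ell^{-1}\sum_{i\notin\Omega}z_i$. If $\mu=0$, then $z=x$. Otherwise $I=\{i\notin\Omega:z_i>\mu\}$ has fewer than $\ell$ elements. Write $z-x=g-f$, with $f$ supported on $\Omega\cup I$ and $g$ on its complement.

We have $0\le g_i\le\mu$ and $\sum g_i\le(\ell-|I|)\mu$. Hence $g$ is the mean of a random $u\in\{0,\mu\}^n$ with at most $\ell-|I|$ nonzero entries, all outside $\Omega\cup I$. Since $\ell\mu=\sum_{i\in\Omega}f_i\le\sqrt K\|f\|$, we get $\theta^2\|u\|^2\le\|f\|^2/\kappa_s$. Now
$$\mathbb E\|A(f-\theta u)\|^2-\mathbb E\|A((1-2\theta)f+\theta u)\|^2=4\theta(1-\theta)\langle A(x-z),Af\rangle\le3\epsilon\|f\|.$$
By the weak RIP and (2.1), the left side is at least
$$\Big(1-\delta-\frac{1+\delta}{\kappa_s^2}-\frac{2\delta}{\kappa_s}\Big)\|f\|^2=\Big(1+\frac1{\kappa_s}\Big)\Big(1-\delta-\frac{1+\delta}{\kappa_s}\Big)\|f\|^2\ge\Delta\|f\|^2.$$
Thus $\|f\|<\min\{1,t-1\}/2$ and $\mu\le\|f\|/(t-1)<1/2$. Every entry of $z-x$ is therefore smaller than $1/2$ in absolute value. □

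### 2.2. Partial recovery under the RIP

**Theorem 2.2.** *Let $\delta_s\le\delta<\delta^\circ$, put $\Delta=1-\delta-2\delta/\kappa>0$, and suppose $\epsilon\le\Delta\sqrt K/24$. Let $z$ minimize $\|z\|$ over $\mathcal F$. Then $\Gamma=\{i:z_i\ge\Delta^2/32\}$ satisfies*
$$|\Gamma|\le32K/\Delta^2,\qquad|\Gamma\cap\Omega|\ge\Delta^2K/32.$$

*Proof.* We use Maurey's sampling method [17]. Let $u_j$ be the average of $j$ independent vectors, each equal to $K1_{\{i\}}$ with probability $z_i/K$. By (2.1), the variance terms cancel in
$$\mathbb E\|A(x-\theta u_\ell)\|^2-(1-\theta)^2\mathbb E\|Au_s\|^2=\|A(x-\theta z)\|^2-(1-\theta)^2\|Az\|^2.$$
Since $\|A(x-z)\|\le2\epsilon$, the right side is at most $4\epsilon^2+4\epsilon\sqrt{2K}\le\Delta K/2$. Both random vectors are $s$-sparse. With $D=(K^2-\|z\|^2)/(K\kappa_s)\le K/\kappa$, the RIP gives
$$(1-\delta)(\|x-\theta z\|^2+D)\le(1+\delta)(\|z\|^2+D)+\Delta K/2.$$
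Let $\zeta=\|z\|/\sqrt K\le1$. Using $\|x-\theta z\|^2\ge K(1-\zeta)$, we obtain $\zeta\ge\Delta/4$.

As $x\in\mathcal F$, minimality gives $\langle z,x\rangle\ge\|z\|^2\ge\Delta^2K/16$. Indices in $\Omega\setminus\Gamma$ contribute at most $\Delta^2K/32$ to this inner product. Both claims follow from $z\in[0,1]^n$ and $\mathbf 1^\top z=K$. □

## 3. A Matrix with a Hidden Binary Eigenvector

In this section we build the matrix on which both lower bounds rest.

### 3.1. Permuted kernels

Let $\mathbb F=\mathbb F_q$, where $q>5$ is prime. We use a variant of Shamir's permuted kernel problem [18]. An instance consists of matrices $V\in\mathbb F^{b\times r}$ and $H\in\mathbb F^{b\times b}$, and a partition of $\{1,\dots,b\}$ into *cells* of size at most $h$. A permutation matrix is *admissible* if it preserves every cell. A *solution* is an admissible $P$ with $HPV=0$.

**Lemma 3.1.** *Assume rETH. For every $q$ and $c>0$ there are $r,h$ for which no randomized algorithm with running time $O(2^{cb})$ solves every uniquely solvable instance with probability at least $1/2$.*

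The proof is in Appendix A. The main construction is the following.

**Proposition 3.1.** *For all $L\ge1$ and $\eta\in(0,1)$ there is a prime $q$ with the following property. Fix $r,h$, and take a uniquely solvable instance with $b$ sufficiently large. A randomized procedure computes a rational symmetric matrix $M$, indexed by a set $\mathcal I$ of size $q^{3b+r}$, in time $O(2^{cb})$, where $c$ depends only on $q$. With probability at least $2^{-b}$, there is a set $\Lambda\subset\mathcal I$ of size $k=q^{2b}$ whose indicator $e$ satisfies:*

*(i) $-\eta I\preceq M\preceq I$ and $Me=e$.*

*(ii) $|v^\top(M-ee^\top/k)v|\le\eta\|v\|^2$ for all $Lk$-sparse $v$.*

*(iii) The solution can be read off from $\Lambda$. Moreover, $\Lambda$ has exactly one element in each block of a known partition of $\mathcal I$ into $k$ equal blocks.*

The idea is that the Fourier transform maps the indicator of a subspace to a multiple of the indicator of its annihilator, the equality case of the uncertainty principle [10]. We use this twice. One subspace encodes $P$. The other is the graph of $\lambda\mapsto PV\lambda$, a parallel Hadamard encoding in the spirit of [13]. Sparsity will force the test $HPV\lambda=0$ to be passed for many $\lambda$.

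### 3.2. Orthogonal pairs and permutations

Put $\nu=q^b$. Define
$$\chi(a)=\frac1{q-1}\sum_{\mu\ne0}\exp(2\pi i\mu a/q)=\begin{cases}1,&a=0,\\-1/(q-1),&a\ne0.\end{cases}$$
For a nondegenerate symmetric form on $\mathbb F^j$, the matrix $q^{-j/2}\chi(\langle z,z'\rangle)$ is an average of unitary matrices, hence a contraction. For a subspace $E$, it maps $1_E$ to $q^{-j/2}|E|1_{E^\perp}$.

For $z=(u,\tilde u)\in\mathbb F^{2b}$ and a cell $C$, let $z_C\in\mathbb F^C\times\mathbb F^C$ be the restriction. Set
$$\langle z,z'\rangle_C=\sum_{i\in C}(u_iu_i'-\tilde u_i\tilde u_i'),\qquad\langle z,z'\rangle=\sum_C\langle z,z'\rangle_C.$$
Let $S_C$ be the set of $z_C$ with $\sum_{i\in C}u_i^j=\sum_{i\in C}\tilde u_i^j$ for $j=2,3$, and let $S=\prod_CS_C$. Define the contraction
$$N(z,z')=\nu^{-1}\prod_C\chi(\langle z,z'\rangle_C).$$
For admissible $P$, the subspace $\Pi_P=\{(u,Pu):u\in\mathbb F^b\}$ lies in $S$ and is its own annihilator in every cell. Thus $N1_{\Pi_P}=1_{\Pi_P}$, and $N=1/\nu$ on $\Pi_P\times\Pi_P$.

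We also need
$$N[S,S]\succeq-I/(q-1).\tag{3.1}$$
To see this, complete the square in the Gauss sum. It shows that the convolution matrix $q^{-|C|}\chi(\langle z-z',z-z'\rangle_C)$ has eigenvalues $\chi(\langle\xi,\xi\rangle_C)$. On $S_C$ its entries equal $q^{-|C|}\chi(\langle z,z'\rangle_C)$. So $N[S,S]$ is a principal submatrix of a tensor product whose eigenvalues are powers of $-1/(q-1)$.

**Lemma 3.2.** *Let $E\subset\mathbb F^C\times\mathbb F^C$ be a subspace. If $E\not\subset S_C$, then $|E\cap S_C|\le3|E|/q$. If $E\subset S_C$, then $E\subset E^\perp$. If moreover $\dim E=|C|$, then $E$ is the graph of a permutation of $C$.*

*Proof.* The first claim is the Schwartz–Zippel bound. If $E\subset S_C$, polarization gives $\langle z,z'\rangle_C=\langle z\circ z',z''\rangle_C=0$ on $E$, where $\circ$ is the entrywise product.

If $\dim E=|C|$, then $E=E^\perp$, so $E$ is closed under $\circ$. The indicator of a nonzero level set of $z$ is a polynomial in $z$ without constant term. Hence $E$ is spanned by indicators of $|C|$ disjoint sets. Each indicator is self-orthogonal, so each set has at least two elements. Each therefore has exactly two, one on either side. □

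Say that $z$ is *$j$-near* a product of subspaces $\prod_CE_C$ if $z_C\notin E_C$ for at most $j$ cells. The next two lemmas, proved in Appendix B, show that permutations account for almost all of $N$ on small subsets of $S$.

**Lemma 3.3.** *For $R\ge1$ and $\gamma\in(0,1)$ there are $J,q_0$ such that the following holds for $q\ge q_0$. For every $Z\subset S$ with $|Z|\le R\nu$, there is a set $\mathcal P$ of at most $J$ admissible permutations such that the entries of $N[Z,Z]$ outside $\bigcup_{P\in\mathcal P}\Pi_P\times\Pi_P$ have Frobenius norm at most $\gamma$.*

**Lemma 3.4.** *Fix $q,h$, and let $b$ be large. For every $Z\subset S$ with $|Z|\le b^7\nu$, one can assign an admissible $P_z$ to each $z\in Z$ so that the following holds. For every $p\in\mathbb F^{2b}$, the set*
$$Y_p=\{z\in Z:\ \langle z,p\rangle_C=0\text{ for all }C,\ \ p\text{ is not }b^{3/4}\text{-near }\Pi_{P_z}\}$$
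*satisfies $\|N[Y_p,Z]\|_F\le2/b$.*

### 3.3. Proof of Proposition 3.1

Put $\gamma=\eta/10$ and $R=L/\gamma^2$, and take $J,q_0$ from Lemma 3.3. Choose $q\ge q_0$ with $(J(1+R^2)+L)/(q-1)\le\gamma$.

Let $W=\mathbb F^r\times\mathbb F^b$, and let $T(g,\xi)=|W|^{-1/2}\chi(g\cdot\xi)$. For $g=(\lambda,a)\in W$, write $\bar g=(V\lambda,a)\in\mathbb F^{2b}$. Then
$$U_P:=\{g:\bar g\in\Pi_P\}=\{(\lambda,PV\lambda):\lambda\in\mathbb F^r\}.$$
Write $\Pi$ and $U$ for the subspaces belonging to the solution $P_*$.

**The allowed frequencies.** Draw $m_0=\lceil|W|/b\rceil$ independent uniform points of $W$. Also draw uniform matrices $H'\in\mathbb F^{b'\times b}$ and $Y\in\mathbb F^{b'\times r}$, where $b'=\lceil b^{0.9}\rceil$. Let $\mathcal A$ consist of the drawn points $(\lambda,a)$ with $Ha=0$ and $H'a=Y\lambda$. We claim that, with probability at least $2^{-b}$:

(a) $U\subset\mathcal A$.

(b) If $(\lambda,a)\ne(\lambda,a')$ lie in $\mathcal A$, then $a$ and $a'$ differ on more than $2b^{3/4}$ cells.

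(c) $\sum_{g\in\mathcal A}(Tv)(g)^2\le4\|v\|^2/b$ for every $(|W|/b^6)$-sparse $v$.

Only $\exp(O(b^{3/4}\log b))$ vectors are supported on at most $2b^{3/4}$ cells. With probability $1-o(1)$, no nonzero one lies in $\ker H'$, which gives (b). Given $H'$, we have $Y=H'P_*V$ with probability $q^{-rb'}=2^{-o(b)}$. Independently, all $q^r$ points of $U$ are drawn with probability $b^{-O(1)}$, as one sees by splitting the draws into $q^r$ groups. So (a) and (b) hold together with probability $2^{-o(b)}$.

For (c), use the RIP of sampled Fourier matrices [11, Theorem 12.31]. It implies that if $m_0\ge Cs_0\ln^4|W|$, then the unitary Fourier transform of every $s_0$-sparse $v$ has energy at most $2m_0\|v\|^2/|W|$ on the drawn points. The failure probability is at most $|W|^{-\ln^3|W|}=\exp(-\Omega(b^4))$. Since $Tv$ is the average of the Fourier transforms of the dilates of $v$, (c) follows. Assume (a)–(c) from now on.

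**The matrix.** For $g\in\mathcal A$, let
$$S_g=\{z\in S:\langle z,\bar g\rangle_C=0\text{ for all }C\},$$
and let $S_g=\emptyset$ otherwise. Let $D_g$ be the coordinate projection onto $S_g$. On $\mathcal I=\mathbb F^{2b}\times W$, define
$$M=(I\otimes T)\Big(\bigoplus_{g\in W}D_gND_g\Big)(I\otimes T),\qquad\Lambda=\Pi\times U^\perp.$$
The entries of $M$ are rational and can be computed in time polynomial in $|\mathcal I|$.

The matrix $M$ is a contraction, and $M\succeq-\eta I$ by (3.1). For $g\in U$ we have $\Pi\subset S_g$, so $Me=e$. This proves (i).

The points of $\Lambda$ are $(u,P_*u,-(P_*V)^\top\xi,\xi)$ with $u,\xi\in\mathbb F^b$. Fixing the first and last components defines the blocks in (iii).

**Removing the planted term.** It remains to prove (ii). For $g\in U$, put $N_g=N-\nu^{-1}1_\Pi1_\Pi^\top$. This is a contraction, obtained from $N$ by deleting the entries on $\Pi\times\Pi$. For other $g$, put $N_g=N$.

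The part removed from $M$ is supported on $z,z'\in\Pi$, where its entries are
$$\frac1{\nu|W|}\sum_{g\in U}\chi(g\cdot\xi)\chi(g\cdot\xi')=\frac1k\Pr_{\mu,\mu'\ne0}[\mu\xi+\mu'\xi'\in U^\perp].$$
The probability is 1 if $\xi,\xi'\in U^\perp$, and at most $1/(q-1)$ otherwise.

Let $v=(v_z)_z$ be an $Lk$-sparse unit vector, with $v_z\in\mathbb R^W$. It follows that $v^\top(M-ee^\top/k)v$ is within $L/(q-1)$ of
$$B(f)=\sum_gf_g^\top N_gf_g,\qquad f_g(z)=1_{S_g}(z)\,(Tv_z)(g).$$
Put $p_z=|\operatorname{supp}v_z|/\nu$. Then $\sum_zp_z\le L\nu$, $\|f\|\le1$, and Cauchy–Schwarz gives
$$f_g(z)^2\le q^{-r}p_z\|v_z\|^2.\tag{3.2}$$

We now delete entries of $f$, using two rules. Deleting entries of total norm at most $\zeta$ changes $B$ by at most $2\zeta$. The same bound holds if every $f_g$ is supported in $Z$ and we delete it on a set $Y_g$ with $\|N[Y_g,Z]\|_F\le\zeta$.

*Step 1.* Delete all $z$ with $p_z<b^{-6}$. By (c), this costs $o(1)$. At most $b^7\nu$ points of $S$ remain.

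*Step 2.* Apply Lemma 3.4 to those points, and delete $f_g$ on $Y_{\bar g}$. This costs at most $4/b$. If $f_g(z)$ is still nonzero, then $\bar g$ is $b^{3/4}$-near $\Pi_{P_z}$. By (b), each $z$ now has at most one nonzero entry per $\lambda$, hence at most $q^r$ in total.

*Step 3.* Delete all $z$ with $p_z<\gamma^2$. By Step 2 and (3.2), this costs at most $2\gamma$. The remaining set $Z$ has size at most $R\nu$.

Next delete the set $Z'\subset Z$ where $p_z>R^2$. It has size at most $L\nu/R^2$, so $\|N[Z',Z]\|_F^2\le L/R=\gamma^2$. This also costs at most $2\gamma$. Now (3.2) gives
$$\|f_g\|^2\le R^2q^{-r}\quad\text{for every }g.\tag{3.3}$$

*Step 4.* Apply Lemma 3.3 to $Z$. Then
$$|B(f)|\le\gamma+\sum_{P\in\mathcal P}{\sum_g}'\ \frac{|S_g\cap\Pi_P|}{\nu}\|f_g\|^2,$$
where the prime omits the terms with $P=P_*$ and $g\in U$.

If $g\notin U_P$, then $\bar g\notin\Pi_P^\perp$, so $|S_g\cap\Pi_P|\le\nu/q$. These terms total at most $J/q$.

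If $g\in U_P\cap\mathcal A$ and $P\ne P_*$, then $HPV\lambda=0$ although $HPV\ne0$. There are at most $q^{r-1}$ such $g$ for each $P$. By (3.3), these terms total at most $JR^2/q$.

All errors sum to at most $6\gamma+o(1)\le\eta$. This proves (ii). □

## 4. Limits of Polynomial-Time Exact Recovery

In this section $w=0$. An algorithm receives $K,A,y$ and must output $x$ with probability at least $1/2$. We first reduce the design of $A$ to the design of a quadratic form.

**Lemma 4.1.** *Fix $t$, constants $0<\alpha_1<\alpha_2$, and $\delta>(\alpha_2-\alpha_1)/(\alpha_2+\alpha_1)$. Given $K$, a rational matrix $G\succeq0$ and the vector $Gx$, a randomized polynomial-time procedure outputs a rational $A$ with $O(K\log n)$ rows, together with $y=Ax$. With probability at least $1/2$, every $\max\{s,2K\}$-sparse $v$ satisfies:*

- *$Av\ne0$ if $v^\top Gv>0$;*
- *(1.2) if $\alpha_1\|v\|^2\le v^\top Gv\le\alpha_2\|v\|^2$.*

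*Proof.* Compute a rational $LDL^\top$ factorization of $G$. A nonnegative rational $a/a'=aa'/a'^2$ is a sum of $O(\log(2+aa'))$ rational squares, by binary expansion. This gives $G=B^\top B$ with $B$ rational.

Let $\Xi$ have independent entries $\pm1/\sqrt m$, with $m$ a perfect square. It preserves norms on a fixed $j$-dimensional subspace within $1\pm\zeta$, except with probability $2(12/\zeta)^j\exp(-c(\zeta)m)$. This is [1, Lemma 5.1], whose proof applies to any subspace. A union bound over supports shows that $m=O(K\log n)$ suffices for all the vectors $Bv$.

Take $A=c\,\Xi B$, with $c$ rational and $c^2$ close to $2/(\alpha_1+\alpha_2)$. Finally, solve $Gz=Gx$ and output $y=Az$. □

### 4.1. The sharp threshold under the weak RIP

**Theorem 4.1.** *Assume rETH, and fix a rational $t>1$ and $\delta>d$. No randomized polynomial-time algorithm recovers $x$ on all instances with $\delta_s^\Omega\le\delta$. This remains true if $x$ is the only binary solution with $K$ ones and $m=O(K\log n)=o(n)$.*

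*Proof.* Apply Proposition 3.1 with $L=\lceil t\rceil+1$ and small $\eta$. Put $x=e$, $K=k$, and
$$G=I-M+\mathbf 1\mathbf 1^\top/s\succeq0.$$
The vector $Gx=(K/s)\mathbf 1$ is known.

On a set of $s$ coordinates containing $\Omega$, the matrix $G$ is within $\eta$ in operator norm of
$$I-xx^\top/K+\mathbf 1\mathbf 1^\top/s.$$
The unit vectors $x/\sqrt K$ and $\mathbf 1/\sqrt s$ have inner product $\sqrt{K/s}$. So the eigenvalues of this matrix are 1 and $1\pm\sqrt{1-K/s}$, and $\sqrt{1-K/s}\to d$ as $b\to\infty$. For small $\eta$, Lemma 4.1 gives $\delta_s^\Omega\le\delta$.

If $x'\ne x$ is binary with $K$ ones, then $v=x-x'$ satisfies $\langle x,v\rangle^2/K\le\|v\|^2/2$. Hence $v^\top Gv\ge(1/2-\eta)\|v\|^2>0$, and the solution is unique. Also $n/K=q^{b+r}$, so $m=o(n)$.

Suppose a polynomial-time recovery algorithm existed. Repeat the construction $O(2^b)$ times. In each trial, run the algorithm with its time bound and check the permutation it yields. This solves the permuted kernel instance in time $O(2^{cb})$, with $c$ independent of $r$ and $h$. That contradicts Lemma 3.1. □

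### 4.2. A separation under the standard RIP

**Theorem 4.2.** *Assume rETH, and fix a rational $t\ge2$. There is $\delta_1<\delta^\circ$ such that no randomized polynomial-time algorithm recovers $x$ on all instances with $\delta_s\le\delta_1$, even if $m=O(K\log n)=o(n)$.*

Here the solution is automatically unique, and Theorem 2.2 applies to every instance. The proof places a small fraction $\varphi$ of the support in a known set, where it has constant density $\rho$. This improves the isometry constant without making exact recovery easy.

*Proof.* **Step 1: parameters.** Put $\alpha=1-d<1/2$ and $\tau=\alpha/\sqrt d$. Define
$$\mathcal V(\beta,\rho,l)=\beta(1-\rho)+\min\Big\{0,\ \tau^2-\frac{(\beta(1-\rho)-l/2)^2}{\beta-\alpha}\Big\}.$$
Direct calculation gives
$$\mathcal V(1,0,2\alpha)=\alpha/d=t(\alpha^2+\tau^2).\tag{4.1}$$
For $\beta$ slightly larger than 1, let $l(\beta)=2\alpha\sqrt{2-\beta}$, and define $\rho(\beta)>0$ by
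$$l(\beta)+2\beta\rho(\beta)=2\tau\sqrt{\beta-\alpha}.$$
Along this curve, with $\sigma=\sqrt{\beta-\alpha}$,
$$\mathcal V=\beta-\tau\sigma+l(\beta)/2-\beta^2/\sigma^2+2\tau\beta/\sigma.$$
Its derivative at $\beta=1$ is $\alpha^2/(2d)>0$. We may therefore fix $\beta\in(1,2)$ such that $\rho=\rho(\beta)\in(0,1)$ is rational and $\mathcal V(\beta,\rho,l(\beta))>\alpha/d$.

Next choose a small rational $\varphi\in(0,1/2)$, and put
$$D=1-\varphi-\beta\varphi,\qquad\beta'=\beta+\beta^2\varphi/D,\qquad l_1=l(\beta').$$
By continuity, we can arrange that $D>0$, $\beta'<2$, and
$$\gamma_0:=\varphi\big(\mathcal V(\beta,\rho,l_1)-\alpha/d\big)>0.\tag{4.2}$$
Set $c_0=1/\sqrt t$ and $c_1=\sqrt{(2-\beta')/t}$.

**Step 2: the signal.** Apply Proposition 3.1 with $L=\lceil2t\rceil$ and small $\eta$. We re-encode $e$ by a pairwise independent version of the long code [2].

Write $\rho=\rho_1/\rho_2$, and label the elements of each block by distinct binary strings of length $O(b)$. For each affine form $\omega$ modulo $\rho_2$ on these strings, let $f_\omega(i)=1$ if the value at the label of $i$ lies in $\{0,\dots,\rho_1-1\}$, and let $f_\omega(i)=0$ otherwise. There are $F=2^{O(b)}$ forms. For uniform $\omega$, the values $f_\omega(i)$ in one block are pairwise independent with mean $\rho$.

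The signal $x=(x_0,x_1)$ has two parts.

- The part $x_0$ consists of $J_0$ copies of $e$.
- The part $x_1$ has $J_1$ coordinates for each pair (block, $\omega$). Their value is $f_\omega(i)$, where $i$ is the element of $\Lambda$ in that block.

Choose integers $J_0,J_1=2^{O(b)}$ so that the two parts have $(1-\varphi)K$ and $\varphi K$ ones, and $tK$ is an integer. Thus $J_0k=(1-\varphi)K$ and $\rho FJ_1k=\varphi K$.

For $p\in\mathbb R^{\mathcal I}$, let $\Phi p$ have the value $\sum_{i\in\text{block}}(f_\omega(i)-\rho)p_i$ at the coordinates belonging to (block, $\omega$). Then
$$u:=\Phi e=x_1-\rho\mathbf 1,\qquad\|\Phi p\|^2=\rho(1-\rho)FJ_1\|p\|^2\le J_0\|p\|^2.$$

**Step 3: the quadratic form.** For $v=(v_0,v_1)$, let $\hat v\in\mathbb R^{\mathcal I}$ be the average of the $J_0$ copies in $v_0$. Put $\mathcal R(v)=c_0\mathbf 1^\top v_0+c_1\mathbf 1^\top v_1$, and define
$$v^\top Gv=\beta\|v_1-\Phi M\hat v\|^2+\big(\|v_0\|^2-J_0\hat v^\top M\hat v\big)+\mathcal R(v)^2/K.$$
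Each term is positive semidefinite. At $v=x$, the vector in the first term is $\rho\mathbf 1$, the second term vanishes, and $\mathcal R(x)$ is known. Hence $Gx$ is computable.

Let $E=M-ee^\top/k$. Its eigenvalues lie in $[-\eta,1]$, so $E^2\preceq E+2\eta I$. Therefore $\|Ep\|\le\sqrt{3\eta}\|p\|$ for $Lk$-sparse $p$.

Now let $v$ be $s$-sparse, and put $\bar v=\sqrt{J_0}\,\hat v$. Then $\|\bar v\|\le\|v\|$ and $\|\bar v\|_1\le\sqrt{Lk}\|v\|$. Split $\bar v$ into groups of $Lk$ entries in decreasing order of magnitude. The norms of the groups sum to at most $2\|v\|$, so $\|E\bar v\|\le2\sqrt{3\eta}\|v\|$.

Let $a$ be the mean of $v_0$ on the support of $x_0$. Since $M\hat v=ae+E\hat v$, we obtain
$$v^\top Gv=Q(v)+O(\sqrt\eta)\|v\|^2,$$
where
$$Q(v)=\beta\|v_1-au\|^2+\|v_0-ax_0\|^2+\mathcal R(v)^2/K.$$

**Step 4: the upper bound.** We have $\|u\|^2\le\varphi K$ and $\|v_0-ax_0\|^2=\|v_0\|^2-(1-\varphi)Ka^2$. Consequently,
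$$\begin{aligned}Q(v)&\le\beta\|v_1\|^2-2a\beta\langle v_1,u\rangle-DKa^2+\|v_0\|^2+\mathcal R(v)^2/K\\&\le\beta'\|v_1\|^2+\|v_0\|^2+t\big(c_0^2\|v_0\|^2+c_1^2\|v_1\|^2\big)=2\|v\|^2.\end{aligned}$$
The second line maximizes over $a$ and applies Cauchy–Schwarz on the support of $v$.

**Step 5: the lower bound.** First suppose $a=1$. Use $\mathcal R^2/K\ge2\alpha\sqrt t\,\mathcal R-\alpha^2tK$ and $|\operatorname{supp}v|\le tK$. By (4.1),
$$Q(v)-\alpha\|v\|^2\ge\sum_iF_i-\alpha K/d,$$
where
$$F_i=\beta_i(v_i-x_i+\rho_i)^2-\alpha v_i^2+l_iv_i+\tau^21_{\{v_i\ne0\}}.$$
Here $(\beta_i,\rho_i,l_i)$ is $(1,0,2\alpha)$ in the part $v_0$ and $(\beta,\rho,l_1)$ in the part $v_1$. In both parts,
$$0\le l_i+2\beta_i\rho_i\le2\tau\sqrt{\beta_i-\alpha}.$$
Minimizing the quadratic in $v_i$ therefore gives
$$F_i\ge\begin{cases}\beta_i\rho_i^2,&x_i=0,\\ \mathcal V(\beta_i,\rho_i,l_i)-\beta_i\rho_i(1-\rho_i),&x_i=1.\end{cases}$$
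In $x_1$ there are $(1-\rho)/\rho$ zeros for each one. Summing, and using (4.1) and (4.2), gives $Q(v)-\alpha\|v\|^2\ge\gamma_0K$. By homogeneity,
$$Q(v)\ge\alpha\|v\|^2+\gamma_0Ka^2\qquad(a\ne0).$$
If $\sqrt K|a|>\|v\|/4$, this is at least $(\alpha+\gamma_0/16)\|v\|^2$. Otherwise,
$$Q(v)\ge\|v-a(x_0,u)\|^2\ge\tfrac9{16}\|v\|^2.$$
Since $\alpha<1/2$, there is a constant $\alpha'>\alpha$, independent of $\eta$ and of the instance, with $Q(v)\ge\alpha'\|v\|^2$ for all $s$-sparse $v$.

**Step 6: conclusion.** Choose $\delta_1$ with
$$\frac{2-\alpha'}{2+\alpha'}<\delta_1<\frac{2-\alpha}{2+\alpha}=\delta^\circ.$$
Take $\eta$ small, and replace $\beta,c_0,c_1$ by sufficiently close rationals. Lemma 4.1 then produces $A,y$ with $\delta_s\le\delta_1$.

We have $n=O(2^{cb})$ with $c$ independent of $r,h$, and $n/K=2^{\Omega(b)}$. Recovering $x$ reveals $\Lambda$. The last paragraph of the proof of Theorem 4.1 now applies. □

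### 4.3. Comparison with existing results

The examples in [4] show that $\ell_1$ minimization can fail above $d$. Theorem 4.1 extends this conclusion to every polynomial-time algorithm, under rETH and for the weak RIP. So any efficient method that improves on $d$ under the standard RIP must use isometry on sets of $s$ columns that do not contain the support.

Natarajan and Wu [16] and Weed [19] proved hardness of *certifying* the RIP. Their results do not address recovery when the RIP is promised. Zhang, Wainwright and Jordan [22] gave lower bounds for noisy regression with poorly conditioned designs. Lin, Mirrokni and Woodruff [15] showed, under a small-set expansion hypothesis, that the sparsity overhead in least squares must grow almost linearly with the restricted condition number. Our instances are noiseless, uniquely solvable, and have a fixed isometry constant below 1.

The closest earlier idea is the average-case model of a sparse vector planted in the null space of a Gaussian matrix. It is used by Ding, Kunisky, Wein and Bandeira [9] and by Buhai, Ding and Tiegel [3]. The matrix $I-M$ plays the role of the sample covariance in that model. Proposition 3.1 obtains it from a worst-case assumption, with an exact null vector.

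## 5. Conclusion and Future Research Problems

Assuming rETH, we determined the polynomial-time threshold for exact binary recovery under the weak RIP for every rational $t>1$. For rational $t\ge2$, we separated exact from partial recovery under the standard RIP. The following problems remain.

- Determine the threshold for exact recovery under the standard RIP. Our results place it in $[d,\delta^\circ)$.
- Replace rETH by $\mathrm{NP}\not\subset\mathrm{BPP}$. Our reduction excludes polynomial time but is far from giving NP-hardness.
- Decide whether a greedy method related to BLS attains the bound $d$ under the weak RIP for fixed $t>1$.

## Appendix A. Proof of Lemma 3.1

We use two published results.

- If 3-SAT with at most one satisfying assignment has randomized $O(2^{\zeta n_0})$-time algorithms for every $\zeta>0$, then rETH fails [5].
- For every $\zeta>0$, a 3-CNF can be rewritten in time $2^{\zeta n_0}\operatorname{poly}(n_0)$ as a disjunction of at most $2^{\zeta n_0}$ 3-CNFs on the same variables. In each of them, every variable occurs at most $D=D(\zeta)$ times [14].

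Suppose the lemma fails for some $q,c$. Consider one of the sparse formulas, assumed to have exactly one satisfying assignment.

**Lists.** Fix a large integer $\sigma$. Divide the variables into groups of at most $\sigma$ and the clauses into bundles of at most $\sigma$. Use one row for each group and each bundle. This can be done with $b\le(D+1)n_0/\sigma+2$ rows.

A bundle meets at most $3\sigma$ groups, and a group meets at most $D\sigma$ bundles. So we can color the groups with $3D\sigma^2$ colors, giving distinct colors to groups that meet a common bundle. Put $r=3D\sigma^22^\sigma$. Represent an assignment to a group by the standard basis vector of $\mathbb F^r$ indexed by its color and that assignment.

The list of a group consists of these vectors. The list of a bundle consists of their sums over the groups it meets, for those assignments that satisfy the bundle. Every list has at most $h=2^{3\sigma^2}$ members.

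Let $HX=0$ say that each bundle row of $X$ is the sum of its group rows. Matrices $X$ with rows in the lists and $HX=0$ correspond bijectively to satisfying assignments. Call the unique such matrix $X_*$.

**Cells.** We guess multiplicities and leave the arrangement to a permutation, an idea also used in [8]. Put rows with the same list in one class. The number of classes is bounded independently of $n_0$, so we can try all possible multiplicities of the list members in polynomial time.

Consider a class of $b_1$ rows whose correct positive multiplicities are $\mu_1\ge\mu_2\ge\cdots$. Partition it at random into cells $C_j$ of sizes $\mu_j'=|\{i:\mu_i\ge j\}|$. Fill the rows of $V$ in $C_j$ with the distinct list members of multiplicity at least $j$.

The map $P\mapsto PV$ is injective on admissible permutations, so there is at most one solution. There is one if $X_*$ has the prescribed vectors in every cell. For the given class, this has probability
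$$\frac{\prod_i\mu_i!\,\prod_j\mu_j'!}{b_1!}=\frac1{b_1!}\prod_{(i,j):\,1\le j\le\mu_i}ij.$$
At most $a(1+\ln h)$ pairs with $i\le h$ satisfy $ij\le a$. Hence the $a$-th smallest factor in the last product is at least $a/(1+\ln h)$. The probability is therefore at least $(1+\ln h)^{-b_1}$.

Thus $O((1+3\sigma^2)^b)$ trials suffice for all classes together. For large $\sigma$ and $n_0$, we have $(1+3\sigma^2)^b2^{cb}\le2^{\zeta n_0}$.

Run the assumed algorithm with its time bound on all trials and all sparse formulas, and verify its outputs. This decides the original promise instance in time $2^{2\zeta n_0}\operatorname{poly}(n_0)$. Since $\zeta$ is arbitrary, rETH fails. □

## Appendix B. Proofs of Lemmas 3.3 and 3.4

Both proofs use common neighborhoods, as in dependent random choice [12].

### B.1. Proof of Lemma 3.3

We first prove the following claim, for $\gamma_1\in(0,1)$ and $q$ large in terms of $R,\gamma_1$.

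*Claim. Suppose $X,Z\subset S$ have size at most $R\nu$, and $X\times Z$ has at least $\gamma_1\nu^2$ orthogonal pairs. Then $|X\cap\Pi_P|\ge\theta\nu/2$ for some admissible $P$, where $\theta=\gamma_1^2/(2R^3)$.*

Put $X(y)=\{z\in X:\langle z,y\rangle=0\}$ and $\mathcal T=\{y:|X(y)|\ge\theta\nu/2\}$. The contraction $\nu^{-1}\chi(\langle\cdot,\cdot\rangle)$ maps $1_X$ to a vector that is at least $\theta/4$ on $\mathcal T$. Hence
$$|\mathcal T|\le R'\nu,\qquad R'=16R/\theta^2.$$

By Cauchy–Schwarz, $\sum_{y,y'\in Z}|X(y)\cap X(y')|\ge2\theta R^2\nu^3$. So at least $\theta\nu^2$ pairs satisfy $|X(y)\cap X(y')|\ge\theta\nu$. For such a pair, every set $X(y'+\mu y)$ has size at least $\theta\nu$. The sets $X(y'+\mu y)\setminus X(y)$, for $\mu\in\mathbb F$, are disjoint. At least half of them therefore have size at most $2R\nu/q$.

We have found at least $\theta\nu^2q/2$ triples $(y,y',\mu)$, each with $y'+\mu y\in\mathcal T$. Some value $y^*=y'+\mu y$ occurs at least $\theta\nu q/(2R')$ times. Given $y^*$, each $y$ occurs in at most $q$ triples.

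Put $X^*=X(y^*)$, so that $|X^*|\ge\theta\nu$. Let $\operatorname{wt}(y)$ be the fraction of $X^*$ not orthogonal to $y$. We have obtained a set $Y$ with
$$|Y|\ge\frac{\theta\nu}{2R'},\qquad\operatorname{wt}(y)\le\zeta:=\frac{2R}{\theta q}\quad(y\in Y).$$

The function $\operatorname{wt}$ is subadditive and invariant under nonzero scalars. We show that $E=\{y:\operatorname{wt}(y)\le2\zeta\}$ is a subspace. Otherwise some $y$ has $2\zeta<\operatorname{wt}(y)\le4\zeta$. The $q$ translates $Y+\mu y$ are then disjoint. Their points have weight at most $5\zeta\le1/2$, so they lie in $\mathcal T$. This is impossible for large $q$.

Since $Y\subset E\subset\mathcal T$, we have $\dim E=b$ for large $q$. A point outside $E^\perp$ is nonorthogonal to at least half of $E$. So at most a fraction $4\zeta\le1/2$ of $X^*$ lies outside $E^\perp$, and $|X\cap E^\perp|\ge\theta\nu/2$.

In every cell, the projection of $E^\perp$ now has density at least $\theta/2>3/q$ in $S_C$. By Lemma 3.2, it lies in $S_C$ and has dimension at most $|C|$. The total dimension is $b$, so equality holds in every cell and $E^\perp=\Pi_P$. The claim follows.

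Take $\gamma_1=\gamma^2/4$. Repeatedly remove from $Z$ a subspace $\Pi_P$ containing at least $\theta\nu/2$ remaining points. This takes at most $J=\lceil2R/\theta\rceil$ steps and defines $\mathcal P$.

By the claim, at most $2\gamma_1\nu^2$ orthogonal pairs involve the remainder. For $P\ne P'$, the set $\Pi_P\times\Pi_{P'}$ contains at most $2\nu^2/q$ orthogonal pairs. On nonorthogonal pairs, $|N|\le1/((q-1)\nu)$. The required squared Frobenius norm is therefore at most
$$\gamma^2/2+2J^2/q+R^2/(q-1)^2\le\gamma^2.\qquad\square$$

### B.2. Proof of Lemma 3.4

For a product of subspaces $E=\prod_CE_C$, specifying the exceptional cells and their values gives
$$|\{z\in S:z\text{ is }j\text{-near }E\}|\le(bq^{2h})^{\lceil j\rceil}\prod_C|E_C\cap S_C|.\tag{B.1}$$

*Claim. Suppose $X,Z\subset S$ have size at most $b^7\nu$ and $\|N[X,Z]\|_F>1/b$. Then, for some admissible $P$, at least $\exp(-b^{2/3})\nu$ points of $X$ are $b^{2/3}$-near $\Pi_P$.*

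Call two points adjacent if they are orthogonal in all but at most $b^{0.1}$ cells. Nonadjacent pairs contribute at most $b^{14}(q-1)^{-2b^{0.1}}$ to the squared norm. So there are at least $\nu^2/(2b^2)$ adjacent pairs. It follows that the set $X'$ of points of $X$ with at least $b^{-10}\nu$ neighbors in $Z$ has size at least $b^{-10}\nu$.

Let $\ell=\lceil3\sqrt b\rceil$, and draw $y_1,\dots,y_\ell$ independently and uniformly from $Z$. Put
$$E^{(j)}=\prod_C\operatorname{span}\{(y_1)_C,\dots,(y_j)_C\}.$$
Fix $z\in X'$. All the draws are neighbors of $z$ with probability at least $b^{-17\ell}$. Conditioned on this, they are independent uniform neighbors of $z$.

Call $j\in\{0,\dots,\ell-1\}$ *stable* for $z$ if at least half of its neighbors are $\ell$-near $E^{(j)}$. At an unstable index, the next draw raises the dimension by at least $\ell/2$ in conditional expectation. The dimension never exceeds $2b$. So the expected number of unstable indices is at most $4b/\ell\le\ell/2$.

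By averaging, we can fix the draws and an index $j$ such that at least $b^{-17\ell}|X'|/2$ points of $X'$ are adjacent to every draw and have $j$ stable. Write $E=E^{(j)}$. These points are $\ell b^{0.1}$-near $E^\perp$. Stability also gives at least $b^{-10}\nu/2$ points of $Z$ that are $\ell$-near $E$. Applying (B.1) to both sets,
$$\prod_C|E_C\cap S_C|\,|E_C^\perp\cap S_C|\ge\nu^2\exp(-O(b^{0.6}\log b)).$$

On the other hand, $\prod_C|E_C||E_C^\perp|=\nu^2$. By Lemma 3.2, each cell in which $E_C$ or $E_C^\perp$ is not contained in $S_C$ loses a factor at most $3/q<1/2$. There are thus only $O(b^{0.6}\log b)$ such cells. In every other cell, $E_C=E_C^\perp$ is the graph of a permutation. Completing these permutations arbitrarily gives $P$ and proves the claim.

Now repeatedly choose $P$ such that at least $\exp(-b^{2/3})\nu$ unassigned points of $Z$ are $b^{2/3}$-near $\Pi_P$, and assign $P$ to those points. There are at most $b^7\exp(b^{2/3})$ rounds. By the claim, the remainder $Z_0$ satisfies $\|N[Z_0,Z]\|_F\le1/b$. Assign arbitrary permutations to its points.

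Fix $p$. If $p$ is not $b^{3/4}$-near $\Pi_P$, imposing $\langle z,p\rangle_C=0$ in every cell reduces the dimension of $\Pi_P$ by more than $b^{3/4}$. Apply (B.1) to this smaller product and sum over the rounds:
$$|Y_p\setminus Z_0|\le\nu\,q^{-b^{3/4}}\exp(O(b^{2/3}\log b)).$$
Since $|N|\le1/\nu$, these rows have Frobenius norm at most $1/b$ for large $b$. Adding the bound for $Z_0$ completes the proof. □
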